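\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Wbar}{{\overline{W}}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1}:}

\begin{document}

\title{\textbf{Inadmissibility of Smooth Maximal Rank Tests for Change Points in Long Sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of independent continuous observations is commonly tested for a single change point by maximizing a two-sample rank statistic over the possible locations of the change. We prove that, with the usual weights, at any fixed level and for all sufficiently long sequences, the resulting test is inadmissible even among rank tests. The result holds for linear rank statistics with smooth scores satisfying a growth condition and for $L^p$ distances with $p<\infty$. It covers Pettitt's test and the maximal Cram\'er-von Mises test. The dominating test is nonrandomized, has the same size, and is at least as powerful against every single change alternative. It is strictly more powerful whenever the two distributions have a common support and each segment has at least two observations. The gain we exhibit is very small. By contrast, the average Cram\'er-von Mises test is admissible among rank tests at every sample size, although at a fixed level and in long sequences it is not admissible among all tests. The maximal Kolmogorov-Smirnov test is admissible among all tests.
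\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations with ranks $R=(R_1,\ldots,R_n)$. Under the null hypothesis they have a common continuous distribution $H$. Under the alternative $(c,F,G)$ the first $c$ of them have distribution $F$ and the last $d=n-c$ have distribution $G$. The change point $1\le c<n$ and the continuous distributions $F\ne G$ are all unknown.

For given $c$, a two-sample rank statistic is a function of the vector $B_c$ with entries
$$
B_c(r)=N_c(r)-\frac{cr}{n},\qquad N_c(r)=\sum_{i=1}^c 1(R_i\le r),\qquad 1\le r<n .
$$
For example, the centred Wilcoxon statistic is a multiple of $\sum_r B_c(r)$, and the Cram\'er-von Mises statistic is
$$
W_n(c)=\frac1{cd}\sum_{r=1}^{n-1}B_c(r)^2 .
$$
The usual way to deal with the unknown $c$ is to maximize over it. The Wilcoxon statistic then gives the test of \citet{pettitt}, and general scores give the maximally selected rank statistics of \citet{lausen}. One may also average. \citet{ely} compare
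$$
W_{\max}=\max_{1\le c<n}W_n(c)\qquad\text{and}\qquad \Wbar_n=\frac1{n-1}\sum_{c=1}^{n-1}W_n(c).
$$
They favour $\Wbar_n$ on the evidence of simulations and local power, and on the heuristic ground that good procedures are Bayes procedures, which average.

The exact question behind that heuristic is one of admissibility. A test $\psi$ \emph{dominates} a test $\varphi$ if its rejection probability is no larger under every null distribution, is no smaller under every alternative, and is different somewhere. A test is admissible in a class if no test in the class, randomized or not, dominates it.

Earlier work gives no reason to expect this criterion to separate maxima from averages. Averages arise as locally Bayes tests in \citet{chernoff}, for ranks in \citet{bj}, and for general parametric models in \citet{ap94}. But maxima have a claim too. The maximal statistic for a change in a normal mean with known variance is admissible, by the argument for convex acceptance regions of \citet{birnbaum} and \citet{stein}. \citet{ap95} prove asymptotic admissibility of maximal likelihood ratio tests in regular parametric problems. For rank tests, \citet{eplett} proves inadmissibility of linear two-sample tests in the asymptotic sense of Bahadur efficiency. We know of no published result in which the exact power function of a maximal rank test for a change point is uniformly improved.

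We show that such an improvement exists in long sequences for a wide class of statistics. Our findings are these.

\begin{itemize}
\item At any fixed level and for large $n$, the test based on $W_{\max}$ is dominated by another rank test. So are Pettitt's test and the maximal normal scores, log-rank and Anderson-Darling tests.

\item The fault lies in the maximization. For every $n$, each two-sample test based on $W_n(c)$ is admissible among rank tests, and so is the test based on $\Wbar_n$. For large $n$ the latter can be improved, but only by using more than the ranks.

\item Among the $L^p$ distances, $1\le p\le\infty$, only the Kolmogorov-Smirnov distance gives a maximal test which remains admissible in long sequences.
\end{itemize}

Section~\ref{sec:max} states the main theorem and applies it to standard tests. Section~\ref{sec:why} presents the inequality on which it rests. Section~\ref{sec:avg} treats $\Wbar_n$, and Section~\ref{sec:disc} has some discussion. Proofs are in the Appendix.

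\section{Inadmissibility of maximal statistics}\label{sec:max}

Let $T_c=\Phi_n(B_c)$, where $\Phi_n$ is a real function on $\mathbb R^{n-1}$. A \emph{maximal test} rejects if
\begin{equation}\label{eq:scan}
T_c>b_{n,c}\quad\text{for some } 1\le c<n .
\end{equation}
The critical values $b_{n,c}$ may vary irregularly with $c$. They may also be infinite, so trimmed maxima are included.

Write $c^*=\min(c,d)$ and $t_r=r/n$. Let $e_r$ be the $r$th coordinate vector and put
$$
\|g\|=\max_{1\le r<n}\frac{|g(r)|}{\{t_r(1-t_r)\}^{1/4}} .
$$
A \emph{tent} is a function $f(t)=\pm(\eta-|t-a|)_+$ with $0<a-\eta<a+\eta<1$. We identify it with the vector of its values $f(t_r)$. The letter $C$ denotes constants which do not depend on $n$.

\begin{theorem}\label{thm:main}
Assume
\begin{description}
\item[A1] $\Phi_n(hg)=h\Phi_n(g)$ for $h\ge0$, and $|\Phi_n(g)-\Phi_n(g')|\le C\|g-g'\|$.

\item[A2] There are a tent $f$, a point $t_0\in(0,1)$ and constants $\lambda>0$ and $\kappa\neq0$ such that $\Phi_n(f)\to\lambda$ and
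$$
\frac{n}{\epsilon_n}\left\{\Phi_n(g_n+\epsilon_ne_{r_n})-\Phi_n(g_n)\right\}\to\kappa
$$
whenever $\|g_n-f\|\to0$, $r_n/n\to t_0$ and $0<\epsilon_n\to0$.

\item[A3] $\min_c b_{n,c}/(c^*)^{1/3}\to\infty$, and there are $0<s_1<s_2<1$ such that $b_{n,c}=o(n)$ uniformly over $s_1n\le c\le s_2n$.
\end{description}
Then for all sufficiently large $n$ there is a nonrandomized rank test which, compared with the test~(\ref{eq:scan}),
\begin{enumerate}
\item has exactly the same size;
\item has at least the same power against every alternative $(c,F,G)$;
\item has strictly greater power whenever $2\le c\le n-2$ and $F\ne G$ have the same support.
\end{enumerate}
\end{theorem}

Condition \textbf{A2} is the smoothness referred to in our title. It says that, near one shape $f$ and one quantile $t_0$, neighbouring ranks have nearly equal influence on the statistic.

Because of the third conclusion, the test remains inadmissible in smaller models with a common support. Normal shifts, logistic shifts and proportional hazards are examples.

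\subsection{Standard tests}

We consider two families of statistics.

\begin{description}
\item[Linear rank statistics.] Let $J$ be nonconstant and continuously differentiable on $(0,1)$, with $|J'(t)|\le C/\{t(1-t)\}$. Put $a_n(r)=J\{r/(n+1)\}$ and let $\bar a_n$ be the mean of these scores. Take $T_c$ to be $\sum_{i\le c}\{a_n(R_i)-\bar a_n\}$ or its absolute value. This includes the Wilcoxon and Mood scores, and the normal and log-rank scores in their quantile forms. We also allow $J$ to take values in a Euclidean space, with $T_c$ the length of the sum.

\item[$L^p$ distances.] For $1\le p<\infty$ take
$$
T_c=\Big\{\frac1n\sum_{r=1}^{n-1}q(t_r)|B_c(r)|^p\Big\}^{1/p},\qquad q(t)=1\ \text{ or }\ q(t)=\frac1{t(1-t)} .
$$
With $p=2$ these are the Cram\'er-von Mises and Anderson-Darling distances.
\end{description}

\begin{corollary}\label{cor}
Let $T_c$ belong to either family and fix $0\le\gamma\le1/2$. Consider the test which rejects when
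$$
M_n=\max_{1\le c<n}\frac{T_c}{\sqrt n\,(cd/n^2)^{\gamma}}
$$
exceeds $k_n$. If its size tends to some $\alpha\in(0,1)$, then the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

Pettitt's test, one-sided or two-sided, has linear $J$ and $\gamma=0$. For $p=2$, $q=1$ and $\gamma=1/2$ we have $M_n^2=W_{\max}$.

The restriction to finite $p$ is necessary, as the argument of Birnbaum and Stein shows.

\begin{proposition}\label{prop:ks}
For every $n$ and all critical values, the test~(\ref{eq:scan}) with $T_c=\max_r|B_c(r)|$ is admissible among all tests.
\end{proposition}

\section{Why maximizing fails}\label{sec:why}

A \emph{word} is a string of the letters $x$ and $y$. Put $F_x=F$ and $F_y=G$. For a word $w=w_1\cdots w_k$ and an interval $I$ define
$$
S_I(w)=P(Z_1<\cdots<Z_k\text{ and all }Z_j\in I),
$$
where the $Z_j\sim F_{w_j}$ are independent. The empty word has value 1. We extend $S_I$ linearly to formal sums of words and write $S=S_{\mathbb R}$.

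For a permutation $\pi$ let $\pi[c]$ be the word with $x$ in positions $\pi_1,\ldots,\pi_c$ and $y$ elsewhere. Under the alternative $(c,F,G)$,
\begin{equation}\label{eq:prob}
P(R=\pi)=S(\pi[c]).
\end{equation}

Let $u*v$ be the sum, with multiplicities, of all interleavings of the words $u$ and $v$. Merging two independent ordered samples gives $S_I(u)S_I(v)=S_I(u*v)$; this is the shuffle identity of \citet{ree}. Put
$$
D(u,v)=u*u+v*v-2\,u*v .
$$
Now take words $w^-,w^+$ and letters $\xi,\zeta$. Conditioning on the observations which correspond to $\xi$ and $\zeta$ gives
\begin{multline}\label{eq:square}
S\big(w^-\xi\,D(u,v)\,\zeta w^+\big)\\
=\iint_{s<t}S_{(-\infty,s)}(w^-)\big\{S_{(s,t)}(u)-S_{(s,t)}(v)\big\}^2S_{(t,\infty)}(w^+)\,dF_\xi(s)\,dF_\zeta(t)\ \ge\ 0 .
\end{multline}
So, on a block of consecutive ranks, trading the words of $2\,u*v$ for those of $u*u+v*v$ never loses power. The device of writing a square as a combination of rank probabilities goes back to \citet{lehmann}.

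Let $U(w)$ be the Mann-Whitney count, that is, the number of pairs of letters in which an $x$ precedes a $y$. Take $u=xyyx$ and $v=yxxy$. Every word of $u*u$ or $v*v$ has $U\le10$, but $u*v$ contains the word $xyxxyyxy$, which has $U=11$. (Since $U$ is the area under a lattice path, this is a discrete relative of the Brunn-Minkowski inequality.) If the critical value falls between 10 and 11, the trade gives up a rejected word and takes only accepted words in return.

The trade cannot be made in a two-sample test, since most of the words to be given up are not in the rejection region to begin with. A maximal test, however, rejects as soon as one value of $c$ does. We therefore set up the same trade at several well separated times, and couple the trades cyclically so that every permutation given up shows the rejected word at one of those times. By~(\ref{eq:prob}), a single change alternative sees at most one of the trades, so the coupling has no effect on power.

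\section{Behaviour of $\Wbar_n$}\label{sec:avg}

\begin{theorem}\label{thm:avg}
\begin{enumerate}
\item For every $n$, all weights $v_c\ge0$ and every $b$, the test which rejects when $\sum_cv_cW_n(c)>b$ is admissible among rank tests.

\item Suppose $b_n$ has a limit in $(0,\infty)$. For all sufficiently large $n$, the test which rejects when $\Wbar_n>b_n$ is dominated by a nonrandomized test which has the same size under every continuous $H$.
\end{enumerate}
\end{theorem}

\citet[Theorem~1]{ely} show that under the null hypothesis $\Wbar_n$ converges in law to a weighted sum of independent chi-square variables with positive summable weights. Thus the condition on $b_n$ holds at any fixed level. For long sequences we have the following picture.

\begin{center}
\begin{tabular}{l|c|c}
& \multicolumn{2}{c}{Admissible among}\\
Statistic & rank tests & all tests\\ \hline
$W_{\max}$, Pettitt & no & no\\
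$\Wbar_n$ & yes & no\\
Maximal Kolmogorov-Smirnov & yes & yes
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}

The Bayes heuristic of \citet{ely} has an exact counterpart for rank tests. Their average cannot be uniformly improved by a rank test, while in long sequences the maximum can. The Gaussian limit does not reveal this, because there distant alternatives single out each face of a convex acceptance region. With ranks the same argument still works for the Kolmogorov-Smirnov statistic, but by Theorem~\ref{thm:main} it must fail for smooth statistics.

Our dominating test is not the average, and we do not propose it for practical use. It exchanges a fixed number of the $n!$ rank vectors, so its gain is minute. We have not tried to make the required sample size small. The comparison also covers only alternatives with a single change. It would be interesting to know how large a uniform improvement can be, and to characterize the nonsmooth statistics whose maxima are admissible.

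\section*{Appendix}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}.

Changing the signs of the observations replaces $B_c(r)$ by $-B_c(n-r)$. This preserves the assumptions and changes the sign of $\kappa$, so we assume $\kappa>0$. We call the index $i$ of $X_i$ its \emph{time}. Throughout, $n$ is large.

\step{1} Let $u=xy^{12}x$ and $v=y^6x^2y^6$, where powers denote repetition. There are a prime $K$ and permutations $\sigma_k,\sigma_k'$ of $\{1,\ldots,28\}$, for $1\le k\le K$, such that
\begin{enumerate}
\item[(a)] $\sigma_k[j]=\sigma'_k[j]$ for all $k$ and all $j\ne4$;
\item[(b)] $\sum_k(\sigma_k'[4]-\sigma_k[4])=D(u,v)$;
\item[(c)] $U(\sigma_k'[4])\le60$ for every $k$, and $U(\sigma_k[4])=66$ for some $k$;
\item[(d)] neither of the sequences $(\sigma_k)$ and $(\sigma_k')$ is constant.
\end{enumerate}

All the words in $D(u,v)$ have 4 letters $x$ and 24 letters $y$. In a word of $u*u$ the four letters $x$ precede at most 24, 24, 12 and 0 letters $y$. In a word of $v*v$ they precede at most 18, 18, 12 and 12. In both cases $U\le60$. On the other hand $u*v$ contains
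$$
w^*=xy^6x^2y^{12}xy^6,\qquad U(w^*)=24+18+18+6=66 .
$$

Call the interchange of one $x$ and one $y$ a \emph{move}. A move which shifts an $x$ to the right by $l$ places lowers $U$ by $l$. A word of $u*v$ has $U\le24+18+18+12=72$. Its first $x$ is in position at most 7 and its last $y$ is in position at least 27. So one move takes it into the set $\{U\le60\}$. That set is connected by moves, since each member can be taken to $y^{24}x^4$ while lowering $U$.

Match the words of $2\,u*v$ with those of $u*u+v*v$, counting multiplicities. Join each word to its partner by a chain of moves in which all words after the first have $U\le60$. For each move $w\to w'$ in each chain, form a permutation $\sigma$ as follows. List the three positions where both words have $x$, then the remaining $x$ position of $w$, then that of $w'$, then all other positions. Obtain $\sigma'$ by interchanging the fourth and fifth entries. Then $\sigma[4]=w$, $\sigma'[4]=w'$, and (a) holds. The sums along the chains telescope to give (b), and (c) holds because a chain starts at $w^*$. Finally, append pairs with $\sigma=\sigma'$ and $U(\sigma[4])\le60$ until (d) holds and the number of pairs is prime.

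\step{2} We lay out a family of rank vectors.

Choose $K$ disjoint intervals of times inside $[s_1n,s_2n]$, each with length of order $n$. We call them \emph{zones}. Let $L$ be the largest power of 2 not exceeding $n/\log n$. The following observations are \emph{special}.
\begin{itemize}
\item Each zone has a \emph{block} of 28 observations with consecutive ranks. Four of its times are at the start of the zone and 24 are at the end. The block is in state $\sigma$ if its relative ranks, in time order, form the permutation $\sigma$.

\item For each $\ell=1,2,4,\ldots,L$, each zone has $\lceil\log^3n\rceil$ \emph{switches} of length $\ell$. A switch is a pair of observations whose ranks differ by $\ell$, one at the start of the zone and one at the end. It is \emph{on} if the lower rank comes first, and \emph{off} otherwise.

\item The \emph{end group} consists of the times $1,2,n-1,n$, which carry four consecutive ranks. Its state is a permutation $\omega$ of $\{1,2,3,4\}$.
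\end{itemize}
Here the special times of a zone fill an initial and a final segment of it. There are $O(\log^4n)$ special observations. We can therefore choose their ranks, one group after another, to be distinct and to lie in $[t_0n,t_0n+2L]$. The set of times and the set of ranks of each group are now fixed.

The other $n'$ observations are \emph{ordinary}. Let $\vartheta=(\sqrt5-1)/2$. In time order, label the ordinary observations by the fractional parts of $i\vartheta$ for
$$
i=1,2,\ldots,\lceil n'/2\rceil,\ -\lfloor n'/2\rfloor,\ldots,-2,-1 .
$$
Give them the unused ranks in the order of their labels. We need two standard consequences of the fact that the continued fraction of $\vartheta$ has bounded partial quotients; see \citet[Chapter~2, Section~3]{kn}.
\begin{enumerate}
\item[(F1)] For any $m$ consecutive integers $i$ and any interval $I\subset[0,1]$, the number of fractional parts of $i\vartheta$ in $I$ is $m|I|+O\{\log(m+1)\}$.
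\item[(F2)] The points $i\vartheta$ mod 1, for $0\le i\le m$, cut the circle into arcs with lengths between $1/(Cm)$ and $C/m$.
\end{enumerate}
The estimate (F1) also holds for the labels of any $m$ consecutive ordinary observations, since their indices $i$ form at most two runs.

Changing the state of a block or a switch only permutes ranks within its zone. So it affects $B_c$ only for $c$ in that zone.

\step{3} Whatever the states of the special observations, $\|B_c\|\le C(c^*)^{1/3}$ for all $c$.

Suppose $c\le n/2$; the other case is the same with time reversed. Let $z_r$ be the largest label whose rank is at most $r$. By (F1),
\begin{equation}\label{eq:zr}
z_r=t_r+O(n^{-1}\log^4n).
\end{equation}
The number of special times up to $c$ is $O\{1+(c/n)\log^4n\}$. Using (F1) again,
$$
|B_c(r)|\le C\log(c+1)+C(c/n)\log^4n\le C\log^4(c+1).
$$

We also have $|B_c(r)|\le Cc\,t_r(1-t_r)$. This follows from $|B_c(r)|\le\min(c,r,n-r)$ unless $c\le n/4$ and $t_r$ is near 0 or 1. If $c\le n/4$ and $t_r$ is near 0, then all ranks up to $r$ are ordinary, and (F2) gives $N_c(r)\le Ccz_r$ and $z_r\le Ct_r$. Near 1 the same argument applies to $c-N_c(r)$.

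Raising the first bound to the power $3/4$ and the second to the power $1/4$, we get $\|B_c\|\le Cc^{1/4}\log^3(c+1)\le Cc^{1/3}$.

By \textbf{A1} and \textbf{A3} it follows that $T_c<b_{n,c}$ for every $c$. The remaining changes take place inside zones, so this stays true for $c$ outside the zones.

\step{4} Fix a zone, with central time $c_0$, and let $0\le m=o(n)$. Put $h_c=(m-|c-c_0|)_+$. We can rearrange the ordinary observations in the zone so that, for $c$ in the zone and in every state of the special observations,
\begin{equation}\label{eq:burst}
\|B_c-h_cf\|\le Cn^{1/3}.
\end{equation}
Moreover, replacing $m$ by $m+1$ changes each $B_c$ by $O(\log n)$ in norm.

Let $I=(a-\eta,a+\eta]$, with lower half $I_1$ and upper half $I_2$. Consider the window of times $c_0-m+1,\ldots,c_0+m$. Permute the observations in the window whose labels lie in $I$ among their own times, so that those in $I_1$ come first. Preserve the time order within $I_1$ and within $I_2$. (This is for $f\ge0$. For $f\le0$, interchange $I_1$ and $I_2$.)

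Let $c=c_0-m+j$ with $0\le j\le m$. By (F1), the first $j$ times in the window include $2\eta j+O(\log n)$ of the permuted times. The observations in $I_1$ which originally occupied the first $2j$ times in the window also number $2\eta j+O(\log n)$, and they form an initial segment of the new order. So for $z\in I$ the number of labels at most $z$, up to time $c$, changes by
$$
2j\,|I_1\cap(0,z]|-j\,|I\cap(0,z]|+O(\log n)=h_cf(z)+O(\log n).
$$
For $z\notin I$ it does not change. Counting backwards from the end of the window gives the same result for $c>c_0$.

Only ranks with $t_r$ bounded away from 0 and 1 are affected. Taking $z=z_r$ therefore proves the claim about $m+1$. Together with~(\ref{eq:zr}) and Step~3, it also proves~(\ref{eq:burst}).

\step{5} Call a time $c$ in the zone \emph{critical} if $h_c\ge b_{n,c}/(2\lambda)$. Uniformly over the states of the special observations, the following hold.
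\begin{enumerate}
\item[(i)] If $c$ is not critical, then $T_c\le\{1/2+o(1)\}b_{n,c}$.
\item[(ii)] If $c$ is critical and $r\in[t_0n,t_0n+2L]$, then adding $\pm e_r$ to $B_c$ changes $\Phi_n$ by $\pm\{1+o(1)\}\kappa/n$. This remains true after bounded changes to the entries of $B_c$ in that range.
\end{enumerate}

Assertion (i) follows from~(\ref{eq:burst}), \textbf{A1}, $\Phi_n(f)\to\lambda$ and $b_{n,c}/n^{1/3}\to\infty$. If $c$ is critical, then $h_c/n^{1/3}\to\infty$, so $\|B_c/h_c-f\|\to0$. Homogeneity and \textbf{A2} with $\epsilon_n=1/h_c$ now give (ii). The estimate is uniform because \textbf{A2} applies to a worst case chosen for each $n$.

Define the \emph{slack} of the zone by
$$
\Delta=\frac n\kappa\,\min_{c\text{ critical}}(b_{n,c}-T_c).
$$
All critical times lie between the two segments of special times in the zone. A change of state therefore changes $B_c$ by the same vector for every critical $c$. In particular, turning on a switch of length $\ell$ adds 1 to $\ell$ entries of $B_c$. By (ii) it lowers $\Delta$ by $\{1+o(1)\}\ell$.

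\step{6} Suppose the block is in state $\sigma$ and the end group is in state $\omega$, and put $V=U(\sigma[4])+U(\omega[2])$. We can choose $m$ and set the switches so that no $c$ in the zone rejects when $V\le64$, while some $c$ in the zone rejects when $V=68$.

Fix reference states with $V=65$ and turn all switches off. With $m=0$ no $c$ rejects. By~(\ref{eq:burst}), $T_{c_0}\ge m\Phi_n(f)-Cn^{1/3}$, so by \textbf{A3} some $m=o(n)$ leads to rejection. Choose $m$ so that $m+1$ is the first value to do so. By Step~4 some $c$ then has $0\le b_{n,c}-T_c\le C\log n$, and by (i) this $c$ is critical. Hence
$$
0\le\Delta\le CL\log^2n .
$$

Go through the switches from longest to shortest, turning each on if this keeps $\Delta\ge0$. A switch of length $\ell$ lowers $\Delta$ by an amount between $\ell/2$ and $2\ell$. There are at least $\log^3n$ switches of length $L$, so one of them must be left off, and this implies $\Delta<2L$. Inductively, $\Delta<4\ell$ when we reach length $\ell$. One switch of that length must then be left off, and so $\Delta<2\ell$. At the end $0\le\Delta<2$.

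For a word $w$, let $N_w(j)$ be the number of letters $x$ in its first $j$ positions. Among words with given numbers of each letter, $\sum_jN_w(j)-U(w)$ is constant. So passing from the reference states to any others makes a bounded number of unit changes to $B_c$, with net total $V-65$. By (ii) the slack becomes $\Delta-(V-65)+o(1)$. This is positive for $V\le64$ and negative for $V=68$. Together with (i), this proves the claim.

Carry out this choice in each zone. The zones do not affect one another.

\step{7} We construct the test and prove the first two conclusions.

Let $\Omega_-$ consist of the eight states $\omega$ with $\omega[2]\in\{xyyx,yxxy\}$. These have $U(\omega[2])=2$. Let $\Omega_+$ consist of the eight states with $\omega[2]\in\{xxyy,yyxx\}$. These have $U(\omega[2])\le4$.

Let $\pi_{k,\omega}$ be the rank vector in which the end group has state $\omega$ and the block in zone $i$ has state $\sigma_{k+i}$, with indices taken mod $K$. Define $\pi'_{k,\omega}$ in the same way from $\sigma'_{k+i}$. Put
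$$
\mathcal R=\{\pi_{k,\omega}:1\le k\le K,\ \omega\in\Omega_-\},\qquad
\mathcal A=\{\pi'_{k,\omega}:1\le k\le K,\ \omega\in\Omega_+\}.
$$
A nonconstant sequence of prime length has distinct cyclic shifts, so each set has $8K$ elements. By (c), each element of $\mathcal R$ has $V=68$ in some zone, and so is rejected. Each element of $\mathcal A$ has $V\le64$ in every zone, and so is accepted.

The new test accepts on $\mathcal R$, rejects on $\mathcal A$, and otherwise agrees with~(\ref{eq:scan}). Under the null hypothesis all rank vectors are equally likely, so the size is unchanged. By~(\ref{eq:prob}), the gain in power at $(c,F,G)$ is
\begin{multline}\label{eq:gain}
\sum_{\omega\in\Omega_-}S\Big(\sum_k\pi'_{k,\omega}[c]-\sum_k\pi_{k,\omega}[c]\Big)\\
+\sum_kS\Big(\sum_{\omega\in\Omega_+}\pi'_{k,\omega}[c]-\sum_{\omega\in\Omega_-}\pi'_{k,\omega}[c]\Big).
\end{multline}

At most one block has times both in $[1,c]$ and in $(c,n]$, and the words in~(\ref{eq:gain}) do not depend on the states of the other blocks. By (a), the first sum vanishes unless some block has exactly four times in $[1,c]$. In that case (b) shows that each of its terms has the form~(\ref{eq:square}). So the first sum is nonnegative.

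The second sum vanishes for $c=1$ and $c=n-1$. This is because, in each of $\Omega_+$ and $\Omega_-$, every value occurs twice as first entry and twice as last entry. For $2\le c\le n-2$, direct expansion gives
$$
\sum_{\omega\in\Omega_+}\omega[2]-\sum_{\omega\in\Omega_-}\omega[2]=4(xxyy+yyxx-xyyx-yxxy)=D(xy,yx).
$$
So each term of the second sum also has the form~(\ref{eq:square}), and is nonnegative.

\step{8} The second sum in~(\ref{eq:gain}) is positive if $2\le c\le n-2$ and $F\neq G$ have the same support.

An interval of positive $F$-measure can be cut into any number of intervals of positive measure under both $F$ and $G$. So the two outer factors in~(\ref{eq:square}) are positive almost everywhere. If the sum vanished, then the continuous function $A(s,t)=S_{(s,t)}(xy)-S_{(s,t)}(yx)$ would vanish for all $s<t$ in the support. But for $s<t<t'$,
$$
A(s,t')=A(s,t)+A(t,t')+F(s,t]\,G(t,t']-G(s,t]\,F(t,t'].
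$$
Letting $s$ and $t'$ tend to the ends of the support would give $F(t)\{1-G(t)\}=G(t)\{1-F(t)\}$, and hence $F=G$. This completes the proof of Theorem~\ref{thm:main}.

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor}}.

Summation by parts gives
$$
\sum_{i\le c}\{a_n(R_i)-\bar a_n\}=-\sum_{r=1}^{n-1}\{a_n(r+1)-a_n(r)\}B_c(r).
$$
Condition \textbf{A1} holds because $\{t(1-t)\}^{-3/4}$ is integrable. For \textbf{A2}, choose $t_0$ with $J'(t_0)\ne0$. Take a tent $f$ centred at $t_0$ and so narrow that $\mu=-\int fJ'$ satisfies $\langle\mu,J'(t_0)\rangle\ne0$. In the scalar case choose the sign of $f$ to make $\mu>0$. Then \textbf{A2} holds with $\lambda=|\mu|$ and $\kappa=-\langle\mu,J'(t_0)\rangle/|\mu|$.

For the $L^p$ distances, \textbf{A1} holds because $\{t(1-t)\}^{p/4-1}$ is integrable. Take any nonnegative tent $f$ and let $t_0$ be its centre. Then \textbf{A2} holds with $\lambda^p=\int qf^p$ and $\kappa=q(t_0)f(t_0)^{p-1}\lambda^{1-p}$.

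It remains to check \textbf{A3} for $b_{n,c}=k_n\sqrt n(cd/n^2)^\gamma$. Under the null hypothesis, the inequality of \citet{hoeffding} for sampling without replacement gives $P\{|B_c(r)|>z\sqrt{c^*}\}\le2e^{-2z^2}$. A union bound and \textbf{A1} give $M_n=O_P(n^{1/4}\sqrt{\log n})$. Since $\alpha>0$, we have $k_n=o(\sqrt n)$ whenever $k_n$ is positive, which is the upper bound in \textbf{A3}.

Each $T_c$ is bounded below by a scalar linear rank statistic with nonconstant $J$. For the $L^p$ distances we may use $n^{-1}\sum_rB_c(r)$. At $c=\lfloor ns\rfloor$, and divided by $\sqrt n$, that statistic converges weakly as a process in $s$ to a positive multiple of a Brownian bridge $\beta$ \citep[Theorem~24.1]{billingsley}. Almost surely $\sup_s\beta(s)>0$ and $\sup_s\beta(s)/\sqrt{s(1-s)}=\infty$. Since $\alpha<1$, it follows that $\liminf k_n>0$, and that $k_n\to\infty$ if $\gamma=1/2$. Therefore
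$$
\min_c\frac{b_{n,c}}{(c^*)^{1/3}}\ \ge\ 2^{-\gamma}k_n\min(n^{1/2-\gamma},n^{1/6})\to\infty .
$$

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:ks}}.

Let $\varphi$ be any test, let $\psi$ be at least as good, and put $\delta=\psi-\varphi$. Every null law is a total variation limit of alternatives, so ${\rm E}_H\delta=0$ for every continuous $H$. Let
$$
Y=Y_{c,\tau}=\frac dn\sum_{i\le c}1(X_i\le\tau)-\frac cn\sum_{i>c}1(X_i\le\tau).
$$
This equals $B_c(r)$ when $\tau$ lies between order statistics $r$ and $r+1$. Tilting the null law by $e^{\theta Y}$ gives either a null law or an alternative with change point $c$. Hence
\begin{equation}\label{eq:tilt}
{\rm E}_H(\delta e^{\theta Y})\ge0\qquad\text{for all real }\theta .
\end{equation}

Now let $\varphi$ be the test in the proposition. If some $b_{n,c}<0$ it always rejects, and ${\rm E}_H\delta=0$ forces $\delta=0$ almost surely. Otherwise its rejection region is, apart from ties, the union of the events $\{\pm Y_{c,\tau}>b_{n,c}\}$ over $c$ and rational $\tau$. On such an event $\delta\le0$. Multiply~(\ref{eq:tilt}) by $e^{-|\theta|b_{n,c}}$ and let $\theta\to\pm\infty$. The contribution from outside the event stays bounded, so $\delta=0$ almost surely on the event.

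Thus $\delta\ge0$ almost surely, and ${\rm E}_H\delta=0$ again gives $\delta=0$ almost surely. Taking $H=(F+G)/2$ shows that the two tests have the same power at every $(c,F,G)$.

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:avg}}.

For the first assertion, let $\delta$ be as in the last proof, with $\psi$ a rank test and $H$ uniform on $(0,1)$. The left side of~(\ref{eq:tilt}) has a minimum at $\theta=0$, so ${\rm E}_H(\delta Y_{c,\tau}^2)\ge0$. Integrate over $0<\tau<1$. The spacings are independent of the ranks and have equal means, so ${\rm E}_H\{\delta W_n(c)\}\ge0$.

Put $T=\sum_cv_cW_n(c)$ and choose $b'>b$ so that $T$ takes no value in $(b,b']$. Then ${\rm E}_H\{\delta(T-b')\}\ge0$. But $\delta(T-b')\le0$ and $T\ne b'$ at every rank vector. So $\delta=0$.

We prove the second assertion in four steps, using fresh notation for the construction.

\step{1} Write $w^{(1)}$ and $w^{(2)}$ for the two halves of a word $w$. For words of length 12 put $Q(w)=\sum_{j=1}^{12}\{N_w(j)-j/2\}^2$. Let $u_r$ be the word of length 6 whose only $x$ is in position $r$, and let $(a_1,\ldots,a_6)=(2,-6,7,-7,6,-2)$. There are integers $\nu(w)$, indexed by the words of length 12 with two letters $x$, such that for all intervals $I,I'$
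\begin{equation}\label{eq:two}
\sum_w\nu(w)S_I(w^{(1)})S_{I'}(w^{(2)})=\Big\{\sum_{r=1}^6a_rS_I(u_r^{(1)})S_{I'}(u_r^{(2)})\Big\}^2,
\end{equation}
and such that $\sum_w\nu(w)=0$ and $\sum_w\nu(w)Q(w)=-480$.

Define $\nu$ by expanding the square with the shuffle identity. Each pair $(r,s)$ contributes $a_ra_s$ to each of $20^2$ interleavings. In an interleaving where $J$ of the first $j$ letters come from $u_r$, we have $N_w(j)=1(r\le J)+1(s\le j-J)$. The partial sums of the $a_r$ are $(A_0,\ldots,A_6)=(0,2,-4,3,-4,2,0)$. Since $A_6=0$,
$$
\sum_w\nu(w)=\sum_w\nu(w)N_w(j)=0,\qquad \sum_w\nu(w)N_w(j)^2=800\,{\rm E}(A_JA_{j-J}),
$$
where the expectation is over a uniformly chosen interleaving. For $j\le6$ we have $P(J=i)=\binom3i\binom3{j-i}/\binom6j$. The expectations for $j=0,\ldots,6$ are
$$
0,\quad 0,\quad 12/5,\quad -36/5,\quad 12,\quad -12,\quad 9,
$$
and the value at $12-j$ equals that at $j$. Their total over $0\le j\le12$ is $-3/5$, which proves the claim.

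Join the negative terms of $\nu$ to the positive terms by chains of moves, as in Step~1 of the proof of Theorem~\ref{thm:main}. We obtain a prime $K$ and nonconstant sequences $(\sigma_k)$ and $(\sigma'_k)$ of $K$ permutations of $\{1,\ldots,12\}$. They satisfy $\sigma_k[j]=\sigma_k'[j]$ for $j\ne2$, and $\sum_k(\sigma'_k[2]-\sigma_k[2])=\sum_w\nu(w)w$.

\step{2} Put $\Sigma=(n-1)\Wbar_n$. For a small fixed $\epsilon>0$ we construct rank vectors $\pi_k$ and $\pi_k'$, for $1\le k\le K$, such that
\begin{equation}\label{eq:gap}
\min_k\Sigma(\pi_k)-\max_k\Sigma(\pi_k')\ge\epsilon/n .
\end{equation}

Take $K$ consecutive zones of $\lfloor\epsilon n\rfloor$ times each, starting at time $\lfloor n/2\rfloor$. Block $i$ has the ranks $24(i-1)+j$, for $1\le j\le12$, and occupies the first two and last ten times of zone $i$. Its state is $\sigma_{k+i}$ in $\pi_k$ and $\sigma'_{k+i}$ in $\pi_k'$. The other ranks up to $24K$ go to the last $12K$ times. Outside the blocks all $2K$ vectors agree.

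The state of block $i$ affects $B_c(r)$ only if $c$ is in zone $i$ and $r=24(i-1)+j$ with $1\le j\le12$. Suppose the state is $\sigma$ and put $w=\sigma[2]$. For all but a bounded number of these $c$,
$$
B_c(r)=N_w(j)-j/2+O(K\epsilon).
$$
The corresponding terms of $\Sigma$ therefore sum to $(4\epsilon/n)\{Q(w)+O(K\epsilon)+o(1)\}$. Adding over the blocks, for all $k$ and $l$ we get
$$
\Sigma(\pi_k)-\Sigma(\pi'_l)=\frac{4\epsilon}n\{480+O(K^2\epsilon)+o(1)\}.
$$
This gives~(\ref{eq:gap}), however the ranks above $24K$ are arranged. Rearranging those ranks shifts all $2K$ values of $\Sigma$ by the same amount.

\step{3} The ranks above $24K$ can be arranged so that $(n-1)b_n$ lies strictly inside the gap in~(\ref{eq:gap}).

Let $m_1=\lfloor n^{0.45}\rfloor$ and $m_2=\lfloor n^{0.7}\rfloor$. Give the next $m_1$ ranks, in decreasing order, to the $m_1$ times following $\lfloor n/4\rfloor$. Assign the remaining ranks by the labels used in the proof of Theorem~\ref{thm:main}. By (F1), every $B_c(r)$ is $O(m_1)$. Hence $\Sigma=O(m_1^2\log n)=o(n)$.

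For a coarse adjustment, sort the $m_2$ observations following time $\lfloor n/3\rfloor$ into increasing order by interchanges of adjacent times. Each interchange alters one vector $B_c$, by at most 1 in each entry. The entries are $O(m_2)$ throughout, so $\Sigma$ changes by $O(m_2/n)=O(n^{-0.3})$. When the sorting is complete,
$$
B_{\lfloor n/3\rfloor+j}(r)=j(1-t_r)+O(m_1)\quad\text{for } m_2/4\le j\le m_2/3,\ \ 1/2\le t_r\le2/3 .
$$
So $\Sigma$ is then at least of order $m_2^3/n$, that is, $n^{1.1}$. Stop just before the midpoint of the gap first exceeds $(n-1)b_n$. It falls short by $O(n^{-0.3})$.

For a fine adjustment, sort the first group of $m_1$ observations in the same way. Each interchange alters at most $m_1$ entries of size $O(m_1)$, so it changes $\Sigma$ by $O(m_1^2/n^2)=o(1/n)$. The complete sorting increases $\Sigma$ by an amount asymptotic to
$$
\frac{16m_1^4}{3n^2}\int_0^1\!\!\int_0^1\Big[\{\min(s,t)-t/4\}^2-\{(s+t-1)_+-t/4\}^2\Big]ds\,dt=\frac{2m_1^4}{9n^2}.
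$$
This has order $n^{-0.2}$ and so exceeds the shortfall. We may therefore stop with the midpoint within $o(1/n)$ of $(n-1)b_n$. The test based on $\Wbar_n$ now rejects every $\pi_k$ and accepts every $\pi_k'$.

\step{4} Let $E$ be the event that each of the intervals $(0,1],\ldots,(4K-1,4K]$ contains exactly six observations and that all other observations exceed $4K$. On $E$, reverse the decision of the test at the $2K$ distinct rank vectors $\pi_k$ and $\pi_k'$. The resulting test dominates the original one.

Under any null distribution $E$ is independent of the ranks, so the size is unchanged. Under $(c,F,G)$, the probability of $E\cap\{R=\pi\}$ is the product, over the $4K+1$ intervals, of $S_I$ applied to the corresponding part of $\pi[c]$. The gain in power is therefore zero unless some block has exactly two times in $[1,c]$. In that case it is a nonnegative multiple of~(\ref{eq:two}), with $I$ and $I'$ the two intervals occupied by that block.

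To see that the gain can be positive, let $F$ and $G$ have positive densities whose ratio takes different constant values $\rho$ on $I$ and $\rho'$ on $I'$. The multiplier is then positive, and the expression in braces in~(\ref{eq:two}) equals $G(I)^3G(I')^3(\rho-\rho')/12\ne0$. This completes the proof of Theorem~\ref{thm:avg}.

\end{document}
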